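# The useful depth of fully connected fuzzy backpropagation networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks what additional hidden layers contribute to the networks of the fuzzy backpropagation (FBP) algorithm. We consider exact representation by fully connected, single output networks with identity activation. Depth never saves hidden neurons: their least number is the size of a largest antichain of critical sets of the computed fuzzy measure, and one hidden layer attains it. Depth does save width, but only up to a limit that is independent of the number of inputs. At width \(k\), depth \(\exp(O(\sqrt k\ln k))\) is always sufficient, and depth \(\exp((\pi/\sqrt3-o(1))\sqrt k)\) is sometimes necessary. If the nonzero weights within each layer are equal, the limit is \(\exp(\Theta(\sqrt k))\). The same order is obtained for the largest number of different times at which subsets first fill the whole index set along a product of Boolean \(k\times k\) matrices.

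**Keywords:** Neural networks, Sugeno integral, fuzzy measure, depth and width, Boolean matrices.

## 1. Introduction

Layered networks are a natural model for hierarchies of criteria, and their designer has to decide how many layers to use. For ordinary neurons this choice matters greatly, since a deep network can be exponentially smaller than any shallow one [9].

Stoeva and Nikov [12] introduced networks whose neurons aggregate by the integral of Sugeno [13], with one weight per edge. They analyse their FBP algorithm for one hidden layer and also simulate it with four. Their neuron has a distinctive feature. The measure of a proper set of inputs is its largest weight, but the measure of the full set is always 1. Without this exception all layers would merge into a single max–min matrix product. With it, every neuron also sees the minimum of the preceding layer. We ask how many layers such a network can put to use.

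Some related facts are known. A composition of Sugeno integrals is again a Sugeno integral [8], but this says nothing about network size. The closest work is that of Dubois, Prade and Rico [4], [5]. They represent every fuzzy measure as a minimum of possibility measures and relate the number of terms to chains of focal sets. Our construction with one hidden layer is essentially their representation. Baaj and Prade [1] express binarized neurons as Sugeno integrals with respect to threshold measures, which is a different model. We know of no earlier depth bounds for FBP networks.

We first prove that the construction with one hidden layer is optimal among fully connected networks of all depths. We then show that at width \(k\) the useful depth is \(\exp(k^{1/2+o(1)})\), whatever the number of inputs. The lower bound comes from integer partitions. For networks with one nonzero weight value per layer we match it up to a constant factor in the exponent. For arbitrary weights a factor \(\ln k\) in the exponent remains open.

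## 2. Description and analysis of the networks

### 2.1 Fuzzy backpropagation networks (FBP networks)

A network has layers \(0,1,\dots,L+1\). Layer 0 holds the inputs \(a_j^{(0)}=x_j\in[0,1]\), \(j\in J\), and layer \(L+1\) holds one output neuron. The *depth* is \(L\), and the *width* is the size of the largest hidden layer. We assume \(L\ge1\), except that the lemmas also allow \(L=0\).

Each neuron is connected to the whole preceding layer by weights in \([0,1]\), and its activation function is the identity. Write \(\vee\) for maximum and \(\wedge\) for minimum. The integral used in [12] is then

\[
a_i^{(l)}=\bigvee_j\bigl(w_{ij}^{(l)}\wedge a_j^{(l-1)}\bigr)\ \vee\ \bigwedge_j a_j^{(l-1)}. \tag{1}
\]

An edge of weight zero still contributes to the second term. The output is denoted by \(F(x)\), and networks with the same \(F\) are *equivalent*.

Let \(P^{(l)}=W^{(l)}\circ\dots\circ W^{(1)}\) be the max–min product of the weight matrices, with \(P^{(0)}\) the identity matrix. Put

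\[
\pi_i^{(l)}(x)=\bigvee_{j\in J}\bigl(P_{ij}^{(l)}\wedge x_j\bigr),\qquad M_l(x)=\bigwedge_i\pi_i^{(l)}(x).
\]

**Lemma 1.** \(F=M_0\vee M_1\vee\dots\vee M_{L+1}\).

**Proof.** Let \(K_l=M_0\vee\dots\vee M_{l-1}\) and \(K_0=0\). We show by induction that \(a_i^{(l)}=\pi_i^{(l)}\vee K_l\), which is clear for \(l=0\). For a neuron of layer \(l+1\), the second term of (1) equals \(M_l\vee K_l=K_{l+1}\). The first term lies between \(\pi_i^{(l+1)}\) and \(\pi_i^{(l+1)}\vee K_l\). This proves the induction step. At the single output neuron, \(\pi_1^{(L+1)}=M_{L+1}\). ∎

The *support* of a neuron at level \(\alpha\in(0,1]\) is

\[
C_i^{(l)}(\alpha)=\{j\in J: P_{ij}^{(l)}\ge\alpha\}.
\]

Two properties follow from the definition.

- **(S1)** The support of a neuron can only grow as \(\alpha\) decreases.
- **(S2)** For \(l\le l'\), each support in layer \(l'\) is a possibly empty union of supports in layer \(l\) at the same level.

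Let \(\ell(\alpha)\) be the last layer in which no support at level \(\alpha\) is empty. It exists because layer 0 qualifies. By (S1), it can only grow as \(\alpha\) decreases.

**Lemma 2.** \(F(x)\ge\alpha\) iff the set \(A=\{j:x_j\ge\alpha\}\) meets every support of layer \(\ell(\alpha)\) at level \(\alpha\).

**Proof.** The inequality \(M_l(x)\ge\alpha\) says that \(A\) meets every support of layer \(l\). If it holds, then \(l\le\ell(\alpha)\). Each support of layer \(\ell(\alpha)\) is then a nonempty union of supports of layer \(l\), so it also meets \(A\). Now apply Lemma 1. ∎

Put \(\mu(A)=F(1_A)\). This is a *fuzzy measure*: it is monotone, with \(\mu(\emptyset)=0\) and \(\mu(J)=1\). By Lemma 2,

\[
F(x)\ge\alpha\iff \mu(\{j:x_j\ge\alpha\})\ge\alpha .
\]

Thus \(F\) is the Sugeno integral with respect to \(\mu\), and networks with the same measure are equivalent.

### 2.2 Least number of hidden neurons

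**Definition 1.** Let \(\mu\) be a fuzzy measure on \(J\), and let \(\alpha^*=\max_{A\ne J}\mu(A)\). A set \(C\) *blocks* \(\alpha\) if \(\mu(J\setminus C)<\alpha\). It is *critical* if, for some \(\alpha\in(0,\alpha^*]\), it is minimal among the sets blocking \(\alpha\). Let \(\omega(\mu)\) be the size of a largest antichain of critical sets under inclusion, or 1 if there are no critical sets.

Apart from some singletons, the focal sets of the conjugate of \(\mu\) are exactly the critical sets. For the measure of a network, Lemma 2 gives

\[
C\text{ blocks }\alpha\iff C\supseteq C_i^{(\ell(\alpha))}(\alpha)\text{ for some }i. \tag{2}
\]

**Theorem 1.** Let \(\mu\) be a fuzzy measure. Every network computing its Sugeno integral has at least \(\omega(\mu)\) hidden neurons in total. One hidden layer of \(\omega(\mu)\) neurons is sufficient.

**Proof.** Take such a network and an antichain of critical sets. By (2), each member \(C\) is the support of a neuron in layer \(\ell(\alpha_C)\) at some level \(\alpha_C\le\alpha^*\). This layer is not 0, since otherwise \(\mu(A)<\alpha_C\) for all \(A\ne J\). Assign \(C\) to that neuron. By (S1), different members receive different neurons.

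One member \(C\) may have received the output neuron. By (S2), it contains \(C_j^{(L)}(\alpha_C)\) for some \(j\). A member \(C'\) assigned to neuron \(j\) of layer \(L\) would satisfy \(\ell(\alpha_{C'})<\ell(\alpha_C)\). This gives \(\alpha_{C'}>\alpha_C\) and hence \(C'\subseteq C\), which is impossible. So \(C\) can be reassigned to neuron \(j\), and the lower bound follows.

For the construction we use Dilworth's theorem [3]: a finite ordered set whose largest antichain has size \(\omega\) is a union of \(\omega\) chains. Cover the critical sets by \(\omega(\mu)\) chains, using one empty chain if there are no critical sets. For each chain \(\mathcal K\) take a hidden neuron with weights

\[
w_j=\alpha^*\wedge\bigwedge\{\mu(J\setminus C): C\in\mathcal K,\ j\notin C\},
\]

where an empty minimum is 1. Set all output weights to zero.

At a level \(\alpha\le\alpha^*\), the support of this neuron is the smallest member of \(\mathcal K\cup\{J\}\) that blocks \(\alpha\) for \(\mu\). Hence \(\ell(\alpha)=1\), all hidden supports block \(\alpha\), and every minimal blocking set occurs among them. By (2), the network's measure and \(\mu\) have the same blocking sets at this level.

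At a level \(\alpha>\alpha^*\) we have \(\ell(\alpha)=0\), and for both measures the blocking sets are the nonempty sets. The two measures are therefore equal. ∎

### 2.3 Necessary and sufficient depth for networks of given width

**Definition 2.** Let \(D(k)\) be the least \(L\) such that every network of width at most \(k\), with any number of inputs, is equivalent to one of width at most \(k\) and depth at most \(L\). Let \(H(k)\) be the supremum of \(\omega(\mu)\) over networks of width at most \(k\).

A network is *uniform* if within each weight matrix all nonzero entries are equal. The quantities \(D_u(k)\) and \(H_u(k)\) are defined in the same way within the class of uniform networks.

Thus \(H(k)\) is the width that one hidden layer needs in order to imitate all networks of width \(k\). Finiteness will be proved below. Theorem 1 gives

\[
H(k)\le kD(k),\qquad H_u(k)\le kD_u(k). \tag{3}
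\]

#### 2.3.1 Necessary depth

Let \(q(n)\) count the partitions of \(n\) into distinct positive parts. It is classical that \(\ln q(n)\sim\pi\sqrt{n/3}\) [7].

**Theorem 2.** For each \(k\ge3\) there is a uniform network with \(k\) inputs, width \(k\) and depth \(q(k-1)\) such that \(\omega(\mu)\ge q(k-1)\).

**Proof.** Let \(J=\{1,\dots,k\}\). Write \(S\prec T\) if the largest element at which the sets differ belongs to \(T\). This is a linear order extending strict inclusion. Let \(S_1\prec\dots\prec S_m\) be the sets satisfying

\[
\sum_{i\in J\setminus S}i=k-1 .
\]

There are \(m=q(k-1)\) of them. They form an antichain because their element sums are equal.

Let \(\mathcal G_t\) consist of \(S_t\) and the sets

\[
R_t(i,j)=\{s\in S_t:s>i\}\cup\{i,j\},\qquad i\notin S_t,\quad 1\le j\le i .
\]

This family has \(1+\sum_{i\notin S_t}i=k\) members, and \(S_t\) is the first of them under \(\prec\).

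Suppose that \(T\succ S_t\), and let \(i\) be the largest element at which they differ. Then \(T\) is the union of the sets \(R_t(i,j)\) with \(j\in T\) and \(j\le i\). In particular, every member of \(\mathcal G_{t+1}\) is a union of members of \(\mathcal G_t\).

Index the inputs by singletons and hidden layer \(t\) by \(\mathcal G_t\). Put \(\theta_t=1-t/(m+1)\). Give the edge from \(R\) in layer \(t-1\) to \(R'\) in layer \(t\) the weight \(\theta_t\) if \(R\subseteq R'\), and zero otherwise. Set the output weights to zero.

By induction, \(P^{(t)}_{R,j}\) equals \(\theta_t\) for \(j\in R\) and zero otherwise. So \(\ell(\theta_t)=t\), and the supports of layer \(t\) at this level are the members of \(\mathcal G_t\). By (2), \(S_t\) is a minimal set blocking \(\theta_t\).

Since \(k\ge3\), the set \(S_t\) contains \(k\) and at least one other element. Hence some singleton does not block \(\theta_t\), which means that \(\theta_t\le\alpha^*\). All the sets \(S_t\) are therefore critical. ∎

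#### 2.3.2 Sufficient depth in case of arbitrary weights

We first reduce the problem to counting the values of a measure.

**Lemma 3.** Suppose that the measure of a network takes \(m\) positive values. Then an equivalent network is obtained by keeping at most \(m\) hidden layers and redefining the weights between them. Uniformity is preserved.

**Proof.** Keep the input layer, the output layer, and layer \(\ell(\alpha)\) for each positive value \(\alpha\) of \(\mu\). Join consecutive kept layers by the max–min product of the intervening matrices. Products of uniform matrices are uniform.

The kept layers retain their matrices \(P^{(l)}\). By Lemma 1, the new output is the maximum of their functions \(M_l\), so it is at most \(F\). If \(\mu(A)=\alpha>0\), Lemma 2 gives \(M_{\ell(\alpha)}(1_A)\ge\alpha\). Thus the measure is unchanged. ∎

Each positive value of \(\mu\) is a weight or equals 1, and \(\ell(1)=0\) if 1 is not a weight. So a network with \(v\ge1\) different positive weights needs at most \(v\) hidden layers at the same width. In particular, with weights in \(\{0,1\}\) a second hidden layer is useless.

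**Definition 3.** An *elimination sequence* of length \(m\) on \(J\) consists of families \(\mathcal G_1,\dots,\mathcal G_m\) of nonempty subsets of \(J\), together with sets \(S_t\in\mathcal G_t\), such that for all \(t<t'\):

- **(E1)** every member of \(\mathcal G_{t'}\) is a union of members of \(\mathcal G_t\);
- **(E2)** no member of \(\mathcal G_{t'}\) is contained in \(S_t\).

**Lemma 4.** Let a network have at most \(k\) inputs and width at most \(k\), and let its measure take \(m\) positive values. Then there is an elimination sequence of length \(m\) on \(J\) in which each family is a union of at most \(k\) chains. If the network is uniform, each family has at most \(k\) members.

**Proof.** Let the values be \(1=\alpha_1>\dots>\alpha_m>\alpha_{m+1}=0\). Let \(\mathcal G_t\) consist of the supports of layer \(\ell(\alpha_t)\) at all levels in \((0,\alpha_t]\). By (S1) these sets are nonempty, and each neuron contributes a chain. In a uniform network the nonzero entries of each \(P^{(l)}\) are equal, so each chain is a single set. Property (E1) follows from (S2).

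Choose \(A\) with \(\mu(A)=\alpha_{t+1}\). The set \(J\setminus A\) blocks \(\alpha_t\), so by (2) it contains some \(S_t\in\mathcal G_t\). For \(t'>t\), every member of \(\mathcal G_{t'}\) blocks \(\alpha_{t'}\), whereas no subset of \(J\setminus A\) does. This proves (E2). ∎

The next proof uses the Sauer–Shelah lemma [10], [11]. It states that a family of more than \(\sum_{i<r}\binom ki\) subsets of a set of size at most \(k\) *shatters* some \(r\)-element set \(E\). That is, every subset of \(E\) is the intersection of \(E\) with a member of the family. The comparison of profiles in the proof is a form of the multiset ordering argument [2].

**Lemma 5.** Let \(|J|\le k\), and let each family of an elimination sequence be a union of at most \(k\) chains. Put \(r=\lceil\sqrt k\rceil\) and \(Q=\binom{k+r}{r}\). Then \(m\le(r+1)Q^3\).

**Proof.** We may assume \(m\ge Q\). The sets \(S_t\) are distinct by (E2). Take \(\lfloor m/Q\rfloor\) disjoint blocks of \(Q\) consecutive indices. Since \(Q\ge\sum_{i\le r}\binom ki\) and \(r\le k\), the sets \(S_t\) of each block shatter some \(r\)-element set. There are at most \(Q\) such sets. Hence one set \(E\) is shattered in \(N\ge\lfloor m/Q\rfloor/Q\) blocks. Let these blocks begin at \(t_1<\dots<t_N\).

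For \(e\in E\), let \(U_{b,e}\) be the family of all subsets of \(J\) that contain some \(R\in\mathcal G_{t_b}\) with \(R\cap E=\{e\}\). We claim that

\[
U_{1,e}\supsetneq U_{2,e}\supsetneq\dots\supsetneq U_{N,e}. \tag{4}
\]

If a union of sets meets \(E\) exactly in \(\{e\}\), then so does one of its terms. With (E1), this gives the inclusions. Block \(b\) contains an index \(p\) with \(S_p\cap E=\{e\}\), and for the same reason \(S_p\in U_{b,e}\). By (E2), \(S_p\notin U_{b+1,e}\). This proves (4).

For fixed \(b\), the minimal sets of all the families \(U_{b,e}\) together form an antichain in \(\mathcal G_{t_b}\), because sets belonging to different \(e\) are incomparable. There are thus at most \(k\) of them. So for some \(e\) the family \(U_{b,e}\) has at most \(k/r\le r\) minimal sets.

The *profile* of \(U_{b,e}\) is the vector \((z_1,\dots,z_k)\), where \(z_i\) counts its minimal sets of size \(i\). Any two families \(U\supsetneq U'\) in (4) have different profiles. To see this, let \(i\) be the least size of a set in \(U\setminus U'\). The families agree on smaller sets, so every minimal set of \(U'\) of size \(i\) is minimal in \(U\). A set of size \(i\) in \(U\setminus U'\) is a further minimal set of \(U\).

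There are \(Q\) nonnegative integer vectors of length \(k\) with sum at most \(r\). Each \(e\) therefore serves at most \(Q\) blocks, and \(N\le rQ\). It follows that \(m<(rQ^2+1)Q\le(r+1)Q^3\). ∎

**Theorem 3.** For \(k\ge3\),

\[
q(k-1)\le H(k)\le kD(k)\le\exp\Bigl(\bigl(\tfrac32+o(1)\bigr)\sqrt k\,\ln k\Bigr).
\]

**Proof.** The first two inequalities follow from Theorem 2 and (3).

Given a network of width at most \(k\), regard its first hidden layer as the input layer of the remaining network. The latter has at most \(k\) inputs. By Lemmas 3–5, it can be replaced by an equivalent network of no greater width and of depth at most \((r+1)Q^3\). Hence \(D(k)\le1+(r+1)Q^3\). Finally,

\[
\ln Q\le r\bigl(1+\ln(1+k/r)\bigr)=\bigl(\tfrac12+o(1)\bigr)\sqrt k\,\ln k .\qquad∎
\]

#### 2.3.3 Sufficient depth in case of uniform weights

For families of at most \(k\) sets, a different argument removes the logarithm. Its idea is that sets stored for later use take up room that earlier steps cannot use.

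**Lemma 6.** If every family of an elimination sequence has at most \(k\) members, then

\[
m+1\le\prod_{\substack{r=1,2,4,\dots\\ r\le k}}\binom{4r+\lfloor 2k/r\rfloor}{4r}=\exp(O(\sqrt k)). \tag{5}
\]

**Proof.** An *\(r\)-ladder* is a sequence of sets \(R_1,\dots,R_r\), none of which is contained in the union of its predecessors.

For an interval \(I\) of indices and \(t\in I\), let \(\mathcal G_t[I]\) consist of the members of \(\mathcal G_t\) contained in some \(S_p\) with \(p\in I\). These families still satisfy (E1). The *rank* of \(I\) is the length of a longest ladder in \(\mathcal G_{\min I}[I]\). It lies between 1 and \(k\).

Fix an interval \(I\) of rank less than \(2r\), and call its subintervals of rank at least \(r\) *blocks*. We shall prove that any \(N\) disjoint blocks satisfy

\[
N+1\le\binom{4r+\lfloor2k/r\rfloor}{4r}. \tag{6}
\]

*Heights and costs.* For \(R\in\mathcal G_t[I]\), let \(h(R)\) be the length of a longest ladder in \(\mathcal G_{\min I}[I]\) consisting of subsets of \(R\). Then \(h(R)<2r\). All sets under consideration are unions of members of \(\mathcal G_{\min I}[I]\), so \(R\subsetneq R'\) implies \(h(R)<h(R')\). The *cost* of an \(r\)-ladder is \(\sum_i h(R_i)\), which is less than \(2r^2\).

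Let \(I'\subseteq I\) be an interval containing \(t\) and \(t+1\). An \(r\)-ladder in \(\mathcal G_{t+1}[I']\) can be *pulled back* as follows. Choose \(e_i\in R_i\setminus\bigcup_{j<i}R_j\), and by (E1) choose \(R_i^-\in\mathcal G_t\) with \(e_i\in R_i^-\subseteq R_i\). The result is an \(r\)-ladder in \(\mathcal G_t[I']\). Each member that changes lowers the cost by at least 1.

*An inductive claim.* Let \(N\) disjoint blocks begin at \(t_1<\dots<t_N\), and let \(I'\) be the smallest interval containing them. Suppose that, for integers \(c,d\ge0\) and all \(t\in I'\):

(i) the family \(\mathcal G_t[I']\) has fewer than \((c+2)r/2\) members;

(ii) each of its \(r\)-ladders has cost at least \(2r^2-dr/2\).

We claim that \(N+1\le\binom{c+d}{c}\), and use induction on \(c+d\). The claim is trivial for \(N=0\). If \(c=0\) or \(d=0\), there are no \(r\)-ladders, so \(N=0\).

Otherwise, call an \(r\)-ladder *cheap* if its cost is less than \(2r^2-(d-1)r/2\). Let \(b\) be the last index for which \(\mathcal G_{t_b}[I']\) contains a cheap ladder, with \(b=0\) if there is none. Cheap ladders pull back to cheap ladders. Hence blocks \(b+1,\dots,N\) satisfy the hypotheses with \((c,d-1)\), and

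\[
N-b+1\le\binom{c+d-1}{c}. \tag{7}
\]

This settles the case \(b=0\).

If \(b\ge1\), pull a cheap ladder back from \(t_b\) to \(t_1\), one index at a time. By (ii), its cost falls by less than \(r/2\). So more than \(r/2\) of its members never change. These distinct sets belong to every \(\mathcal G_t[I']\) with \(t_1\le t\le t_b\). By (E2), none of them is contained in any \(S_p\) with \(p<t_b\). They therefore disappear when we restrict to blocks \(1,\dots,b-1\). Those blocks satisfy the hypotheses with \((c-1,d)\), and

\[
b\le\binom{c+d-1}{c-1}. \tag{8}
\]

Adding (7) and (8) proves the claim. Taking \(c=\lfloor2k/r\rfloor\) and \(d=4r\) gives (6).

*Combining the ranks.* Let \(\tau(r)\) be the greatest length of an interval of rank less than \(r\), or 0 if there is none. Then \(\tau(1)=0\), and \(\tau(r)=m\) for \(r>k\).

Cut \(I\) from the left into shortest possible blocks. Each has length at most \(\tau(r)+1\), and the remainder has length at most \(\tau(r)\). By (6),

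\[
\tau(2r)+1\le\binom{4r+\lfloor2k/r\rfloor}{4r}\bigl(\tau(r)+1\bigr).
\]

Iteration gives the product in (5).

To estimate it, use \(\ln\binom{c+d}{c}\le d\ln(1+c/d)+c\ln(1+d/c)\), whose right side increases with \(c\). Put \(y=4r/\sqrt{8k}\). The logarithm of the factor belonging to \(r\) is at most \(\sqrt{8k}\,\varphi(y)\), where

\[
\varphi(y)=y\ln(1+y^{-2})+y^{-1}\ln(1+y^2).
\]

We have \(\varphi(y)=\varphi(1/y)\), and \(\varphi(y)=O(\sqrt y)\) for \(y\le1\). The values of \(y\) form a geometric progression with ratio 2, so the sum of the \(\varphi(y)\) is bounded by an absolute constant. ∎

**Theorem 4.** Both \(D_u(k)\) and \(H_u(k)\) are \(\exp(\Theta(\sqrt k))\).

**Proof.** The lower bounds follow from Theorem 2 and (3). For the upper bounds, repeat the proof of Theorem 3 with Lemma 6 in place of Lemma 5. ∎

The uniform case also has a formulation without networks. Let \(B_1,B_2,\dots\) be Boolean \(k\times k\) matrices. The *filling time* of \(A\subseteq\{1,\dots,k\}\) is the least \(t\ge0\), if there is one, for which the Boolean product \(B_t\cdots B_11_A\) is the all-one vector.

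**Corollary 1.** The largest possible number of different filling times along one sequence of Boolean \(k\times k\) matrices is \(\exp(\Theta(\sqrt k))\).

**Proof.** Stop the sequence after its last filling time. Use the weight matrices \(\theta_tB_t\), with positive numbers \(1=\theta_0>\theta_1>\cdots\), and zero output weights. By Lemma 1, \(\mu(A)=\theta_t\) iff \(A\) has filling time \(t\). Lemmas 4 and 6 give the upper bound.

The network of Theorem 2 has this form. There \(J\) has filling time 0. For \(t<m\), the set \(S_t\) blocks \(\theta_t\) but not \(\theta_{t+1}\), so \(J\setminus S_t\) has filling time \(t+1\). This gives at least \(q(k-1)\) different times. ∎

For comparison, Gerencsér, Gusev and Jungers [6] proved that the shortest positive product of a primitive set of \(k\times k\) matrices has worst-case length \(3^{(1+o(1))k/3}\). By Corollary 1, only \(\exp(O(\sqrt k))\) steps of such a product can fill a new subset.

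## 3. Numerical examples

The examples can be checked by hand. Sets are written as strings of digits.

### 3.1 Reduction to one hidden layer

For \(k=6\), Theorem 2 gives the following network. The minimal supports of each layer are in bold.

| Layer | Nonzero weight | Supports |
|---|---|---|
| 1 | 3/4 | **12346**, **56**, 156, 256, 356, 456 |
| 2 | 1/2 | **2356**, 12356, **456**, 1456, 2456, 3456 |
| 3 | 1/4 | **1456**, **2456**, 12456, **3456**, 13456, 23456 |

The seven bold sets are the critical sets. The five with at least four elements form an antichain, and the other two lie in the chain \(56\subset456\subset1456\). Hence \(\omega(\mu)=5\). The 18 hidden neurons can be replaced by five, and by no fewer.

### 3.2 Comparison of deep and shallow networks

Two hidden layers can already save width. Take the supports 1, 2, 3, 4, 56 in the first layer and 12, 13, 14, 23, 24 in the second. Connect them as in Theorem 2, with weights 2/3 and 1/3. This network has width five, but its six pairs form an antichain of critical sets. One hidden layer therefore needs at least six neurons.

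The saving grows quickly. Since \(q(100)=444\,793\), some network of width 101 needs at least that many neurons in a single hidden layer. Every equivalent network of width 101 has at least 4404 hidden layers.

## 4. Conclusions

For exact representation by fully connected, single output FBP networks with identity activation, we have shown the following.

1. Depth never reduces the total number of hidden neurons. The minimum is \(\omega(\mu)\), and one hidden layer attains it.
2. Depth can reduce the width from \(\exp((\pi/\sqrt3-o(1))\sqrt k)\) to \(k\). No such saving occurs with weights in \(\{0,1\}\).
3. At width \(k\), depth beyond \(\exp(O(\sqrt k\ln k))\) gives no new functions, whatever the number of inputs.
4. For uniform networks the useful depth is \(\exp(\Theta(\sqrt k))\).

We have not determined whether the logarithm in item 3 is necessary. Our results do not cover sparse connections or other activation functions, and they do not say whether training finds the weights constructed here.

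## References

[1] I. Baaj, H. Prade, A Sugeno integral view of binarized neural network inference, arXiv:2604.17967, 2026.

[2] N. Dershowitz, Z. Manna, Proving termination with multiset orderings, *Comm. ACM* 22 (1979) 465–476.

[3] R. P. Dilworth, A decomposition theorem for partially ordered sets, *Ann. of Math.* 51 (1950) 161–166.

[4] D. Dubois, H. Prade, A. Rico, Qualitative capacities as imprecise possibilities, *ECSQARU 2013*, LNAI 7958, 169–180.

[5] D. Dubois, H. Prade, A. Rico, Representing qualitative capacities as families of possibility measures, *Int. J. Approx. Reasoning* 58 (2015) 3–24.

[6] B. Gerencsér, V. V. Gusev, R. M. Jungers, Primitive sets of nonnegative matrices and synchronizing automata, arXiv:1602.07556, 2016.

[7] G. H. Hardy, S. Ramanujan, Asymptotic formulae in combinatory analysis, *Proc. London Math. Soc.* (2) 17 (1918) 75–115.

[8] J.-L. Marichal, Weighted lattice polynomials, *Discrete Math.* 309 (2009) 814–820.

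[9] D. Rolnick, M. Tegmark, The power of deeper networks for expressing natural functions, arXiv:1705.05502, 2017.

[10] N. Sauer, On the density of families of sets, *J. Combin. Theory Ser. A* 13 (1972) 145–147.

[11] S. Shelah, A combinatorial problem; stability and order for models and theories in infinitary languages, *Pacific J. Math.* 41 (1972) 247–261.

[12] S. Stoeva, A. Nikov, A fuzzy backpropagation algorithm, *Fuzzy Sets and Systems* 112 (2000) 27–39.

[13] M. Sugeno, *Theory of Fuzzy Integrals and Its Applications*, PhD thesis, Tokyo Institute of Technology, 1974.

## Appendix 1: Notation list

| Symbol | Meaning |
|---|---|
| \(J\), \(L\), \(k\) | input set, depth, bound on the width |
| \(F\), \(\mu\) | network function and its fuzzy measure |
| \(P^{(l)}\) | max–min product of the first \(l\) weight matrices |
| \(C_i^{(l)}(\alpha)\) | support of a neuron at level \(\alpha\) |
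| \(\ell(\alpha)\) | last layer with no empty support at level \(\alpha\) |
| \(\omega(\mu)\) | size of a largest antichain of critical sets |
| \(D(k)\), \(D_u(k)\) | useful depth at width \(k\), for arbitrary and uniform weights |
| \(H(k)\), \(H_u(k)\) | width needed by one hidden layer to imitate these networks |
| \(\mathcal G_t\), \(S_t\) | families and sets of an elimination sequence |
| \(q(n)\) | number of partitions of \(n\) into distinct parts |
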